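# Minimax Estimation of a Continuous Distribution Function by Data Fusion with Possibly Misspecified Tilts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a continuous distribution $G$ is fused with independent neighboring samples, using a density ratio model whose variable tilts are chosen from the data. We construct an estimator of $G$ whose Cramér–von Mises risk is below the minimax value $1/\{6(n+2)\}$, and hence below that of the empirical CDF. This holds for every $n$, every continuous $G$ and arbitrary neighboring distributions. The fusion step is activated above a large sample size that does not depend on the distributions. When the model holds, with square integrable, linearly independent tilts and proportional sample sizes, the improvement has the same order $1/n$ as the risk itself. The basic version of the estimator loses a fraction of the gain from fusion that is exponentially small in an effective dimension, and the exponent becomes optimal as this dimension grows. For integrated squared error with a fixed weight, no uniform improvement exists even under a correct model, provided each neighbor has an unrestricted coefficient on a term such as $x$ or $\log x$.

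## 1 Introduction

Radon measurements from one county can be supplemented by those from its neighbors. Zhang, Pyne and Kedem [22] do so with a *density ratio model* (DRM) with *variable tilts*. They start from the terms $x,\log x,\log^2x$, remove the insignificant ones for each neighbor, and check the result by plotting the fused CDF $\tilde G$ against the empirical CDF $\hat G$. In their simulation, where the tilts are correct, $\tilde G$ has the smaller integrated error.

If the tilts are wrong, $\tilde G$ is in general inconsistent, and no plot can exclude errors of the same size as the gain. Misspecification and the choice of tilts are studied in [8], [9], [21]. The basic question is whether the gain can be had without the risk: *is there a fused estimator that is better than $\hat G$ whatever the truth, and substantially better when the DRM holds?*

For Cramér–von Mises loss we show that there is. The distance from the diagonal in the goodness-of-fit plot is turned into a James–Stein weight. The resulting estimator is exactly minimax over all continuous distributions, with no remainder term, although the tilts are selected from the same data (Theorem 1). Under the DRM with second moments and proportional sample sizes, the risk falls asymptotically by a fixed proportion (Theorem 2). Some of the gain from fusion must be given up, and we find its exponential order when the effective dimension is large (Theorem 3). The loss matters. For the mean integrated squared error used in [22], exact domination is impossible when every neighbor has a free term such as $x$ (Theorem 4).

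The closest exact result is that of Brown [5], who dominated the best invariant estimator of a CDF by an amount of order $n^{-2}$; see also [14]. We know of no earlier minimax estimator with an improvement of order $n^{-1}$, even for one sample. Shrinking an unbiased estimator toward a possibly biased one is classical for normal data [10], [15], [17], and the constant we use is Bock's [4]. For smooth finite dimensional problems, asymptotic dominance is proved in [6], [11]. Bounds for many samples, with error terms governed by an effective dimension, are given in [3].

Asymptotic dominance does not yield our result. Away from the model the James–Stein gain is only of order $n^{-2}$, which is far below the error of a normal approximation. We therefore work with an exact unbiased estimate of the risk and bound it for every data set.

## 2 Methodology

### 2.1 Data and Risk

The reference sample $X_{01},\dots,X_{0n}$ is i.i.d. from a continuous CDF $G=G_0$ on $\mathbb R$. The neighboring samples $X_{k1},\dots,X_{kn_k}$, $k=1,\dots,m$, are independent of it. The risk of an estimator $\delta$ is
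$$R(\delta)=\mathrm E\int\{\delta(x)-G(x)\}^2\,dG(x).$$
We have $R(\hat G)=1/(6n)$. The best invariant estimator $(n\hat G+1)/(n+2)$ has constant risk $1/\{6(n+2)\}$ [1], and this is the minimax risk over continuous $G$ [19], [20]. Unrestricted neighbors do not change the minimax risk, since neighbors with fixed distributions only provide randomization.

Fix a continuous, strictly increasing CDF $F$ and put
$$\bar G(x)=\frac{n\hat G(x)+1}{n+2}+\frac{n}{2(n+1)(n+2)}\Big\{F(x)-\int F\,d\hat G\Big\}.$$
This is Brown's estimator [5], with his step function replaced by $F$. Throughout,
$$L=\log n,\qquad \eta=L^{-1/2}.$$

### 2.2 Density Ratio Model and Tilt Choice

Let $h=(h_1,\dots,h_r)^T$ be a list of measurable candidate terms. The working model is
$$\frac{dG_k}{dG}(x)=\exp\{\alpha_k+\beta_k^Th(x)\},\qquad k=1,\dots,m.\tag{1}$$
The variable tilts are described by the unknown *pattern* $S=\{(k,j):\beta_{kj}\ne0\}$. Collect the parameters in $\theta$, and define $z_k$ by $\theta^Tz_k=\alpha_k+\beta_k^Th$, with $z_0=0$. With $n_0=n$, put
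$$\rho_k=\frac{n_k}n,\qquad \pi_k(x;\theta)=\frac{\rho_ke^{\theta^Tz_k(x)}}{\sum_{l=0}^m\rho_le^{\theta^Tz_l(x)}},\qquad Q_k=\frac1n\sum_j\delta_{X_{kj}}.$$
Write $Q=Q_0$ and $Q(x)=Q(-\infty,x]$. Up to scaling and a constant, the negative profile log-likelihood of [16], [22], restricted to $\mathcal X_n=\{|h|\le L\}$, is the convex function
$$\ell(\theta)=-\sum_{k=0}^m\int_{\mathcal X_n}\log\pi_k(x;\theta)\,dQ_k(x).$$

Its minimizer need not exist, so we use a fit that is defined for all data. For each pattern $S'$, set the slopes outside $S'$ to zero. Run the gradient flow $\dot\theta=-\nabla\ell(\theta)$ in the remaining coordinates from $0$ until time $L^2$, and call the result $\theta_{S'}$. Let $\hat\beta$ be the slopes obtained from the full pattern. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$, and set
$$\tilde\theta=\sum_{S'}\theta_{S'}\prod_{(k,j)\in S'}\zeta(L\hat\beta_{kj})\prod_{(k,j)\notin S'}\{1-\zeta(L\hat\beta_{kj})\}.$$
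This removes the terms with small coefficients. The fused CDF is $\tilde G=\hat G+D_Q$, where
$$D_Q(x)=\sum_{k=0}^m\int_{\mathcal X_n\cap(-\infty,x]}\{\pi_0(y;\tilde\theta)-1_{k=0}\}\,dQ_k(y).$$

We also allow the first $q\ge0$ frequencies of this correction to be left out. With $e_l(u)=\sqrt2\sin\pi lu$, let
$$Y_Q(x)=D_Q(x)-\sum_{l=1}^qe_l(Q(x))\int e_l(Q(y))D_Q(y)\,dQ(y).\tag{2}$$
The basic case is $q=0$, where $Y_Q=\tilde G-\hat G$.

### 2.3 Goodness-of-Fit as a Weight

Hold the neighboring data fixed, and let $Q$ range over finitely supported nonnegative measures of mass at most 2. Call a measurable functional $Y_Q(x)$, right continuous in $x$, *stable with constant $\Lambda$* if it is twice continuously differentiable in the masses of $Q$, and it and all its first and second partial derivatives are bounded by $\Lambda$. For such a functional let
$$\psi(x,y)=-\frac{\partial}{\partial\epsilon}Y_{Q+\epsilon\delta_y}(x)\Big|_{\epsilon=0},\qquad \hat c(x,x')=\int\{1_{y\le x}-Q(x)\}\psi(x',y)\,dQ(y),$$
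$$\hat W=n\int Y_Q^2\,dQ,\qquad \hat\tau=\int\hat c(x,x)\,dQ(x),\qquad \hat\Gamma=\iint|F(x)-F(y)|\,dQ(x)\,dQ(y),$$
$$\hat\lambda=\max\Big\{\eta,\ \sup_{\int v^2dQ\le1}\Big|\iint v(x)\hat c(x,x')v(x')\,dQ(x)\,dQ(x')\Big|\Big\}.$$
For $q=0$, $\hat W/n$ is the mean squared vertical distance from the diagonal in the plot of $\tilde G$ against $\hat G$. Next put
$$\hat a_0=2\hat\tau-4(1+\eta)\hat\lambda-\eta,\qquad \hat a=\max(\hat a_0,\eta),$$
$$\hat p=(\eta-\hat a_0)_++(\eta-\hat\Gamma)_++(\hat\tau-1)_++(\|Y_Q\|_\infty-\eta^2)_+,$$
$$w^\circ=e^{-L^2\hat p}\{1+(\hat W/\hat a)^L\}^{-(1+\eta)/L},\qquad w=w^\circ\,1\{w^\circ\ge n^{-3}\}.$$
The estimator is
$$\check G=\bar G+\frac n{n+2}\,w\,Y_Q.\tag{3}$$
In essence $w=\min\{1,(2\hat\tau-4\hat\lambda)_+/\hat W\}$. The factor containing $\hat p$ turns fusion off for degenerate data. The extra power $\eta$ makes the weight decay slightly faster than the James–Stein weight when the fit is poor.

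**Theorem 1.**

(i) *For every $A$ there is $n_*(A)$ with the following property. If $n\ge n_*(A)$ and $Y$ is stable with constant $L^A$, then*
$$R(\check G)<\frac1{6(n+2)}\quad\text{for every continuous }G.\tag{4}$$
*This holds conditionally on the neighboring data, whatever their values.*

(ii) *If $n\ge3$ and $\sum_{k\ge1}n_k\le nL$, the functional (2) is stable with constant $L^A$, where $A$ depends only on $m,r,q$ and $\zeta$.*

Let $\check G_q$ be the estimator built from (2), with the convention that $w=0$ if $n<\max(n_*,q,3)$ or $\sum_{k\ge1}n_k>nL$. Let
$$G^\sharp=\sum_{q\ge0}2^{-q-1}\check G_q.$$
Since $\bar G$ satisfies (4) by Appendix A.1, and the loss is convex, **every $\check G_q$ and $G^\sharp$ satisfies (4) at all sample sizes**. Neither model (1) nor any moment condition is needed.

### 2.4 Asymptotic Result

**Condition M.** The samples are independent and i.i.d. from $G_0,\dots,G_m$, where $m\ge1$, and the ratios $\rho_k>0$ are fixed. Model (1) holds with pattern $S$. The functions $1,h_1,\dots,h_r$ are linearly independent under $G$ and square integrable under each $G_k$.

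Let $H$ be the Hilbert space of functions $u(k,y)$ with $\|u\|^2=\sum_k\rho_k\int u(k,y)^2dG_k(y)$. Let $T$ be the closed subspace of functions $v(y)+\vartheta^Tz_k(y)$, where the slopes of $\vartheta$ vanish outside $S$. Let $P_N$ be the projection on $N=T^\perp$. Define
$$f_x(k,y)=1_{k=0}\{1_{y\le x}-G(x)\},\qquad C(x,x')=\langle f_x,P_Nf_{x'}\rangle.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$ on $L^2(G)$, and put
$$\tau=\sum_i\lambda_i,\qquad d=\frac\tau{\lambda_1},\qquad I=\sup_{0<s<1/(2\lambda_1)}\Big\{2s\tau+\frac12\sum_i\log(1-2s\lambda_i)\Big\}.$$
The limit of $\sqrt n(\tilde G-G)$ has integrated variance $1/6-\tau$, against $1/6$ for $\hat G$. Thus $\tau$ is the full gain from fusion with the correct variable tilts. We call $d$ the *effective dimension*. We shall see that $\tau>0$ and
$$(1-\log2)\,d/2\le I\le d/2.\tag{5}$$

A sequence of continuous laws $(G_{0,n},\dots,G_{m,n})$ has *score* $u\in H$ if $\sqrt n(\sqrt{dG_{k,n}}-\sqrt{dG_k})\to\frac12u(k,\cdot)\sqrt{dG_k}$ in $L^2$ for each $k$. Call it *local in the model* if $u\in T$ and each term satisfies (1) with pattern contained in $S$. The constant sequence is an example.

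**Theorem 2.** *Assume Condition M. Along every sequence that is local in the model,*
$$\limsup nR(G^\sharp)<\frac16,\qquad nR(\check G_0)\to\frac16-\tau+\mathrm E\frac{(W-a)_+^2}W.$$
*Here $a=(2\tau-4\lambda_1)_+$ and $W=\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$. Moreover,*
$$\mathrm E\frac{(W-a)_+^2}W\le\frac{4e}d\,\tau e^{-I}.\tag{6}$$

So $G^\sharp$ gains to first order at every law satisfying Condition M, and $\check G_0$ does so when $d>2$. Neither is told the pattern.

### 2.5 Limits of Safe Fusion

**Theorem 3.** *Assume Condition M. Let $\delta_n$ be any estimators with $\limsup_n\sup nR(\delta_n)\le1/6$, where the supremum is over all continuous $G_0,\dots,G_m$. Let $R_{\rm loc}$ be the supremum of $\limsup nR(\delta_n)$ over the sequences that are local in the model. Then*
$$R_{\rm loc}-(1/6-\tau)\ge\tau e^{-2d}/6.$$
*For each $\epsilon\in(0,1/2]$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that $d\ge48/\epsilon^3$ implies*
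$$R_{\rm loc}-(1/6-\tau)\ge c_\epsilon\tau e^{-I-2\epsilon d}.$$

By (5), (6) and Theorem 3, the smallest fraction of the gain that a minimax estimator must give up is $\exp\{-(1+o(1))I\}$ as $d\to\infty$. The estimator $\check G_0$ attains this exponent.

The last result concerns a weight that does not depend on $G$. It covers the mean integrated squared error of [22], and the mean squared error of a single threshold probability.

**Theorem 4.** *Let the sample space be an open interval, and let $\nu$ be a measure on it that is finite on compact sets. Fix any sample sizes and any variable tilts. Suppose each neighbor's tilt contains a continuous term whose level sets have Lebesgue measure zero and whose coefficient is unrestricted. Suppose that*
$$\mathrm E\int(\delta-G)^2d\nu\le\mathrm E\int(\hat G-G)^2d\nu$$
*at every member of this DRM for which $G$ has a bounded, compactly supported density. Then $\delta=\hat G$ $\nu$-a.e., for Lebesgue almost all data.*

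The terms $x$, $\log x$ and $\log^2x$ all qualify. The theorem concerns exact domination and does not quantify the excess risk.

## 3 Examples

**Weak tilts.** Let $h_l(x)=\cos\pi lG(x)$, $l=1,\dots,r$, and let all slopes be small and nonzero. By (13) below, as the slopes tend to zero the eigenvalues of $C$ tend to $\kappa/(\pi l)^2$, $l>r$, where $\kappa$ is the neighbors' share of the data. Hence
$$d\to(r+1)^2\sum_{l>r}l^{-2}>r+\tfrac32.$$
For $r=3$ we have $a>1.1\tau$, which implies $(W-a)_+^2/W\le(W-\tau)^2/(2\tau)$. The fraction of the gain that is lost is then at most $\sum\lambda_i^2/\tau^2$, which tends to about $0.093$. So $\check G_0$ keeps more than 90% of the asymptotic gain, and remains minimax if the model is false.

**One sample.** Let $G_*$ be a fixed continuous guess. In (2) take $D_Q(x)=G_*(x)-Q(x)$ and $q=1$. This functional is stable. At $G=G_*$, the limits (14) below hold with $C$ the Brownian bridge covariance. Formula (15) then applies with $a_1=(\pi^2/3-3)/\pi^2>0$. So in the classical one-sample problem, too, the best invariant estimator is dominated by an estimator whose gain at $G_*$ is of order $1/n$.

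## 4 Summary

Under Cramér–von Mises loss, a density ratio model can be used without being assumed. Weighting the fused CDF by its goodness-of-fit gives an exactly minimax estimator that keeps a first-order gain under Condition M.

The results have limits. The threshold $n_*$ produced by the proof is far beyond practical sample sizes, and we have not tried to reduce it. The guarantee (4) is uniform, but the gain is not claimed to be uniform as a nonzero slope approaches zero. We do not obtain shorter intervals for individual threshold probabilities. The best possible gain at a fixed value of $d$ is not determined.

## Appendix A: Risk Bounds and Asymptotic Results

The calculation in A.2 is a discrete counterpart of Stein's unbiased risk estimate [17]. The stability of convex gradient methods used in A.3 is in the spirit of [12]. The constrained problem in A.5 is of the type studied in [2], [13]. The last step of A.6 is the stepwise Bayes argument used for the empirical CDF in [5], [7].

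### A.1 Risk of $\bar G$

Let $X,X'$ be independent with law $G$. Put $\Gamma(G)=\mathrm E|F(X)-F(X')|>0$ and $g=\mathrm{Cov}\{G(X),F(X)\}$. Since $F$ is increasing with values in $[0,1]$, we have $\Gamma(G)=4g$ and $\mathrm{Var}\,F(X)\le2g$.

The error of the best invariant estimator is $\{n(\hat G-G)+1-2G\}/(n+2)$. With $\bar F=\int F\,d\hat G$,
$$\mathrm E\int n(\hat G-G)(F-\bar F)\,dG=g,\qquad \mathrm E\int(1-2G)(F-\bar F)\,dG=-2g,$$
and $\mathrm E\int(F-\bar F)^2dG\le2g(n+1)/n$. Expanding the square gives
$$R(\bar G)\le\frac1{6(n+2)}-\frac{n\,\Gamma(G)}{8(n+1)(n+2)^2}.\tag{7}$$
It also gives $nR(\bar G)\to1/6$, uniformly in $G$.

### A.2 Proof of Theorem 1(i)

We drop the hats on the quantities of Section 2.3 and take $n$ large. The symbol $O$ hides an absolute constant. The symbol $\tilde O$ hides a power of $L$ that depends only on $A$. All bounds are deterministic and uniform in the data.

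**Step 1. An exact risk identity.** Let $x_1,\dots,x_{n+2}$ be i.i.d. from $G$. In this subsection $Q=n^{-1}\sum_{i\le n+2}\delta_{x_i}$, and quantities without subscripts are computed from $Q$. A subscript $(ij)$ means that $x_i$ and $x_j$ have been deleted, which leaves a sample of size $n$. Let $\gamma=\check G-\bar G$, and let "ave" be the average over ordered pairs $i\ne j$. Since $x_i$ and $x_j$ are independent of the remaining sample,
$$R(\check G)-R(\bar G)=\mathrm E\Delta,\qquad \Delta=\operatorname{ave}\Big[\gamma_{(ij)}(x_i)^2+2\gamma_{(ij)}(x_i)\{\bar G_{(ij)}(x_i)-1_{x_j\le x_i}\}\Big].$$
Call the data *active* if some $w_{(ij)}\ne0$. Otherwise $\Delta=0$. Steps 2–4 concern active data.

**Step 2. Slowly varying quantities.** By stability, deleting two points changes $\tau$, $\Gamma$, $\|Y\|_\infty$ and the kernel $c$ by $\tilde O(1/n)$.

The same is true of $\lambda$. The supremum in its definition is the norm of the symmetric matrix with entries $\{c(x_i,x_l)+c(x_l,x_i)\}/(2n)=\tilde O(1/n)$. The change in the kernel changes this norm by $\tilde O(1/n)$. Deleting rows and columns cannot increase the norm. If the norm exceeds $\eta$, an extremal unit eigenvector has entries $\tilde O(n^{-1/2})$, so setting two of them to zero changes the quadratic form by $\tilde O(1/n)$.

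It follows that $\log a$ and $L^2p$ also change by $\tilde O(1/n)$. For active data some $p_{(ij)}\le3\eta^2$, so $p\le4\eta^2$. Hence
$$a-a_0\le4\eta^2,\quad \Gamma\ge\eta/2,\quad 0<\tau\le2,\quad \lambda\le1,\quad \eta\le a\le4,\quad \|Y\|_\infty\le5\eta^2.\tag{8}$$

**Step 3. Expansion of the weight.** Put
$$\xi_i=\sqrt nY(x_i),\quad \psi_{ij}=\psi(x_i,x_j),\quad b_j=\frac1n\sum_l\xi_l\psi_{lj},\quad t=1+\sqrt W,\quad M=\max(W,a).$$
Then $W=n^{-1}\sum\xi_i^2$, $b_j=\tilde O(t)$, $t^2=\tilde O(M)$, $t\le2\sqrt n$ and $|\xi_i|\le5\eta^2\sqrt n$. Taylor's formula gives
$$\sqrt nY_{(ij)}(x_l)=\xi_l+n^{-1/2}(\psi_{li}+\psi_{lj})+\tilde O(n^{-3/2}).\tag{9}$$
Therefore $W_{(ij)}=W+\delta'-\delta''$, where
$$\delta'=2n^{-1/2}(b_i+b_j)+\tilde O(1/n),\qquad \delta''=(\xi_i^2+\xi_j^2)/n.$$
Here $\delta'/M=\tilde O(n^{-1/2})$ and $\delta''/M=O(\eta^3)$.

Let $\phi(v)=-\frac{1+\eta}L\log\{1+(v/a)^L\}$. For $v\ge0$,
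$$|\phi'(v)|\le\frac{1+\eta}{\max(v,a)},\qquad |\phi''(v)|\le\frac{4L}{\max(v,a)^2}.$$
Apply Taylor's formula to the increment $\delta'$ and the mean value theorem to $\delta''$. Using Step 2 and exponentiating, we obtain, with $\phi'=\phi'(W)$,
$$\frac{w^\circ_{(ij)}}{w^\circ}=1+\frac{2\phi'}{\sqrt n}(b_i+b_j)+O\Big(\frac{\xi_i^2+\xi_j^2}{nM}\Big)+\tilde O(1/n).\tag{10}$$
In particular this ratio is $1+O(\eta^3)$.

**Step 4. Expansion of $\Delta$.** Let $g_{ij}=\sqrt n\,w^\circ_{(ij)}Y_{(ij)}(x_i)$. By (9) and (10),
$$g_{ij}=w^\circ\Big[\xi_i+n^{-1/2}\{\psi_{ii}+\psi_{ij}+2\phi'\xi_i(b_i+b_j)\}+r_{ij}\Big],$$
$$\operatorname{ave}|r_{ij}|=O(\eta^2n^{-1/2})+\tilde O(t/n).$$
The first term of the last bound uses $|\xi_i|\le5\eta^2\sqrt n$ and $\operatorname{ave}(\xi_i^2+\xi_j^2)\le2M$.

Let $\varepsilon_{ij}=1_{x_j\le x_i}-Q(x_i)$. Then $\bar G_{(ij)}(x_i)-1_{x_j\le x_i}=-\varepsilon_{ij}+O(1/n)$. For each $i$, the average of $\varepsilon_{ij}$ over $j\ne i$ is $O(1/n)$. So the terms of $g_{ij}$ that do not involve $j$ contribute $w^\circ\tilde O(t/\sqrt n)$ to $\sqrt n\operatorname{ave}g_{ij}\varepsilon_{ij}$. For the other terms, the definition of $c$ gives
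$$\operatorname{ave}\psi_{ij}\varepsilon_{ij}=\tau+\tilde O(1/n),\qquad \operatorname{ave}\xi_ib_j\varepsilon_{ij}=V+\tilde O(t^2/n),$$
where $V=n^{-2}\sum_{i,l}\xi_ic(x_i,x_l)\xi_l$ and $|V|\le\lambda W$. Thus
$$\sqrt n\operatorname{ave}g_{ij}\varepsilon_{ij}=w^\circ\{\tau+2\phi'V+O(\eta^2)+\tilde O(t/\sqrt n)\}.$$

Since $w^\circ\le1$ and $w^\circ W\le a\le4$, (9) and (10) also give
$$\operatorname{ave}g_{ij}^2=w^\circ\{w^\circ W+O(\eta^3)+\tilde O(t/\sqrt n)\},\qquad \operatorname{ave}|g_{ij}|=w^\circ\tilde O(t).$$
Replacing $w_{(ij)}$ by $w^\circ_{(ij)}$ changes $n\Delta$ by $O(n^{-2})$. The factor $n/(n+2)$ in (3) is absorbed by the remainders. Altogether,
$$n\Delta=w^\circ\big\{w^\circ W-2\tau-4\phi'V+O(\eta^2)+\tilde O(t/\sqrt n)\big\}+O(n^{-2}).\tag{11}$$
By (8) and $w^\circ t\le3$, the quantity $n\Delta$ is uniformly bounded.

**Step 5. Conclusion.** For active data, (8) gives
$$w^\circ W-2\tau-4\phi'V\le a-2\tau+4(1+\eta)\lambda=a-a_0-\eta\le-\eta+4\eta^2.$$
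So, for some $B=B(A)$,
$$n\Delta\le w^\circ\{-\eta/2+L^Bt/\sqrt n\}+O(n^{-2}).$$
If $t\le\eta\sqrt n/(2L^B)$, the first term is not positive. Otherwise $1/W=\tilde O(1/n)$, and
$$w^\circ\le(4/W)^{1+\eta}=\tilde O(n^{-1}e^{-\sqrt L}).$$
In both cases $\Delta\le\tilde O(n^{-2}e^{-\sqrt L})$.

Active data have $\Gamma\ge\eta/2$, and inactive data have $\Delta=0$. Hence, for all data,
$$\Delta\le\epsilon_n\Gamma/n^2,\tag{12}$$
where $\epsilon_n\to0$ depends only on $A$. Finally, $\mathrm E\Gamma=(n+2)(n+1)n^{-2}\Gamma(G)$. Adding the expectation of (12) to (7) proves (4). ∎

### A.3 Proof of Theorem 1(ii)

On $\mathcal X_n$, the $\theta$-derivatives of $\log\pi_k$ of orders one to three are bounded by a constant times $L^3$, uniformly in $\theta$. The total mass of the $Q_k$ is at most $L+2$, and $\ell$ is affine in the masses of $Q$. Therefore $|\theta_{S'}|=\tilde O(1)$.

A first derivative $u$ of the flow with respect to a mass solves
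$$\dot u=-\nabla^2\ell(\theta)\,u+f,\qquad u(0)=0,\qquad f=\tilde O(1).$$
Since $\nabla^2\ell$ is positive semidefinite, $|u|\le L^2\sup|f|=\tilde O(1)$ up to time $L^2$. A second derivative solves an equation of the same form. Its forcing term is built from first derivatives of the flow and derivatives of $\ell$, so it too is $\tilde O(1)$.

The functional (2) is obtained from the $\theta_{S'}$ and from $Q(x)$ by finitely many sums, products, smooth compositions and integrations against the $Q_k$. Each of these operations preserves the bounds. ∎

### A.4 Asymptotic Behavior of $\check G_q$

**The fused process.** Restrict $z_k$ to the intercepts and the coordinates in $S$. At the true parameter put
$$\bar z=\sum_k\pi_kz_k,\qquad J=\sum_k\rho_k\int(z_k-\bar z)(z_k-\bar z)^TdG_k,\qquad B(u)=\int u\bar z\,dG.$$
The matrix $J$ is positive definite by Condition M. The space $T$ is the orthogonal sum of the functions of $y$ alone and the span of the coordinates of $z_k-\bar z$. Hence
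$$P_N(1_{k=0}u)=(1_{k=0}-\pi_0)u+B(u)^TJ^{-1}(z_k-\bar z).\tag{13}$$
Functions of $k$ alone belong to $T$, so the elements of $N$ are centered in every sample. Write $Z_n(f)=\sqrt n\sum_k\int f(k,\cdot)\,d(Q_k-\rho_kG_k)$.

Restricting the logistic score to $\mathcal X_n$ keeps its mean at zero and changes it by $o(1)$ in $H$. The Hessian is dominated by a multiple of $1+|h|^2$. The usual argument for convex criteria therefore shows that the minimizer of $\ell$ for the full pattern is $\sqrt n$-consistent, and that the minimizer for $S$ equals
$$\theta+n^{-1/2}J^{-1}Z_n(z-\bar z)+o_P(n^{-1/2}).$$

With probability tending to one, $\ell$ is uniformly strongly convex on any given ball. The distance from the flow to the minimizer does not increase. So, for these two patterns, the flow at time $L^2$ is within $\tilde O(e^{-cL^2})$ of the minimizer, for some $c>0$. By the linear equation in A.3, the same holds for its first derivatives in the masses. In particular, with probability tending to one, the selection weights are locally constant and select $S$.

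Since $\nabla_\theta\pi_0=-\pi_0\bar z$, the delta method and Donsker's theorem give
$$\sup_x|\sqrt nD_Q(x)+Z_n(P_Nf_x)|\to0$$
in probability. In particular $\sqrt n(\tilde G-G)(x)=Z_n(f_x-P_Nf_x)+o_P(1)$, and the leading term has integrated variance $1/6-\tau$.

For $q=0$, differentiation gives, for $y\in\mathcal X_n$,
$$\psi(x,y)=\{1-\hat\pi_0(y)\}1_{y\le x}-\hat B(1_{\cdot\le x})^T\hat J^{-1}\hat{\bar z}(y)+o_P(1),$$
uniformly in $x$ and $y$. Here hats denote fitted empirical versions, and $\psi(x,y)=0$ for $y\notin\mathcal X_n$. Comparing with (13), we obtain
$$\sqrt nD_Q\Rightarrow\xi,\qquad \sup_{x,x'}|\hat c(x,x')-C(x,x')|\to0\ \text{ in probability},\tag{14}$$
where $\xi$ is a centered Gaussian process with covariance $C$. Both $\xi$ and $C$ are continuous on the scale $G(x)$.

These limits are unaffected by the two extra points of A.2. They persist along sequences that are local in the model. This follows from contiguity and Le Cam's third lemma [18], because the score is orthogonal to $N$.

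**The limiting risk.** Let $P_q$ be the projection in $L^2(G)$ on $e_1\circ G,\dots,e_q\circ G$, and let $P_q^\perp$ be its complement. The derivatives of the empirical projection in (2) multiply $D_Q$, which tends to zero. So (14) implies that $\sqrt nY_Q\Rightarrow\xi_q=P_q^\perp\xi$, and that the kernel $\hat c$ belonging to $Y$ converges uniformly to the kernel of $CP_q^\perp$.

Let $\tau_q$ be the trace of $CP_q^\perp$, let $\lambda^{(q)}$ be the norm of its symmetric part, and put $a_q=(2\tau_q-4\lambda^{(q)})_+$. Then $(\hat\tau,\hat\lambda,\hat a)\to(\tau_q,\lambda^{(q)},a_q)$ in probability, and
$$(\hat W,V)\Rightarrow(W_q,V_q)=(\|\xi_q\|^2,\langle\xi_q,C\xi_q\rangle).$$
We show below that $\tau_q>0$, so $W_q$ has a continuous law on $(0,\infty)$.

If $a_q=0$, then $w^\circ\to0$ and $n\Delta\to0$ in probability. If $a_q>0$, then with probability tending to one $\hat p=0$ and the data are active. In either case, with $\omega(v)=\min(1,a_q/v)$, bounded convergence in (11) gives
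$$n\mathrm E\Delta\to\mathrm E\{\omega(W_q)^2W_q-2\omega(W_q)\tau_q-4\omega'(W_q)V_q\}.$$
Gaussian integration by parts shows that $\mathrm E\,\omega(W_q)W_q=\mathrm E\{\omega(W_q)\tau_q+2\omega'(W_q)V_q\}$. Hence
$$nR(\check G_q)\to\frac16-\tau_q+\mathrm E\frac{(W_q-a_q)_+^2}{W_q}.\tag{15}$$
For $q=0$ this is the limit in Theorem 2. The right side is below $1/6$ whenever $a_q>0$.

**Strict gain.** Define the Hilbert–Schmidt operator $\mathcal A:H\to L^2(G)$ by $(\mathcal Au)(x)=\langle f_x,u\rangle$, so that $C=\mathcal AP_N\mathcal A^*$. With $u_l=\sqrt2\cos\pi lG$ we have $\mathcal A^*(e_l\circ G)=1_{k=0}u_l/(\pi l)$. By (13) and the Riemann–Lebesgue lemma,
$$\|P_N(1_{k=0}u_l)\|^2=\int(1-\pi_0)u_l^2\,dG-B(u_l)^TJ^{-1}B(u_l)\to\kappa=\int(1-\pi_0)\,dG>0.$$
Thus every $\tau_q$ is positive, and $\tau_q\sim\kappa/(\pi^2q)$.

Let $\Pi_q$ be the projection in $H$ on the closed span of the functions $1_{k=0}u_l$, $l>q$. Since $\mathcal AP_N$ is compact,
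$$\lambda^{(q)}\le\|CP_q^\perp\|\le\frac{\|\mathcal AP_N\Pi_q\|}{\pi(q+1)}=o(1/q).$$
So $a_q>0$ for large $q$. Convexity, (4) and (15) now give $\limsup nR(G^\sharp)<1/6$.

**Proof of (5) and (6).** The upper bound in (5) follows from $\log(1-x)\le-x$. For the lower bound take $s=1/(4\lambda_1)$ and use $\log(1-x/2)\ge-x\log2$ on $[0,1]$.

The maximizer $s$ in the definition of $I$ satisfies $\sum\lambda_i/(1-2s\lambda_i)=2\tau$, so $s\ge1/(4\lambda_1)$. Since $x_+\le e^{sx}/(es)$,
$$\mathrm E\frac{(W-a)_+^2}W\le\mathrm E(W-2\tau+4\lambda_1)_+\le\frac{e^{4s\lambda_1}}{es}\,e^{-I}\le4e\lambda_1e^{-I}.$$
This completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 3

**Reduction to a normal problem.** For bounded $v$, and $\vartheta$ with slopes in $S$, consider
$$dG_{k,n}\propto(1+n^{-1/2}v)\,\pi_k(\cdot\,;\theta+n^{-1/2}\vartheta)\sum_l\rho_l\,dG_l.$$
This sequence is local in the model. Its score is $v+\vartheta^T(z_k-\bar z)$, centered in each sample. These scores form a dense subspace $T_0$ of the centered elements of $T$. Any other centered score $u$ is realized by $dG_{k,n}\propto\{1+u(k,\cdot)/(2\sqrt n)\}^2dG_k$.

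Take a finite set of scores. Their likelihood ratios converge jointly to those of the standard Gaussian shift experiment on $H$ [18, Lemma 25.14]. Also $\sqrt n(G_{0,n}-G)\to\mathcal Au$ uniformly. Outside a common set of vanishing $G$-measure, all the densities $dG_{0,n}/dG$ are at least $1-o(1)$. The posterior variance of $\mathcal Au$ is a bounded continuous function of the posterior probabilities. It follows that, for a prior on this finite set, the lower limit of the average of $nR(\delta_n)$ is at least the Gaussian Bayes risk for estimating $\mathcal Au$.

The priors below are finite dimensional, and each of their factors can be approximated weakly by finitely supported priors. By Fatou's lemma the Gaussian Bayes risk is lower semicontinuous under such approximation.

Put the prior $N(0,\sigma^2\mathrm{Id})$ on a finite dimensional subspace of $T_0$. Independently, put the measure $\delta_0+\mu\Pi$ on $N$, where $\delta_0$ is the unit mass at zero, $\mu>0$, and $\Pi$ is a finite dimensional prior of bounded support. The posterior factorizes, so the Bayes risks add. As $\sigma\to\infty$ and the subspace grows, the first factor contributes $(1+\mu)(1/6-\tau)$.

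Let $\mathcal L$ be the marginal likelihood ratio of $\Pi$ against $0$. Let $\mathrm E_1$ denote expectation under $\Pi$, and let $b$ be the posterior mean of $\mathcal Au$ under $\Pi$. By Jensen's inequality, the second factor contributes
$$\mu\mathrm E_1\|\mathcal Au\|^2-\mu\mathrm E_1\frac{\mu\mathcal L\|b\|^2}{1+\mu\mathcal L}\ \ge\ \mu\mathrm E_1\frac{\|\mathcal Au\|^2}{1+\mu\mathcal L}.$$
On the other hand, the limiting average risk of $\delta_n$ is at most $R_{\rm loc}+\mu/6$. Therefore
$$R_{\rm loc}-(1/6-\tau)\ge\mu\Big\{\mathrm E_1\frac{\|\mathcal Au\|^2}{1+\mu\mathcal L}-\tau\Big\}.\tag{16}$$
Use coordinates along the singular vectors of $\mathcal AP_N$. We then observe $X_i=u_i+Z_i$, and $\|\mathcal Au\|^2=\sum\lambda_iu_i^2$.

**First bound.** Let $\Pi$ be the point mass at $(\sqrt{2d},0,0,\dots)$. Then $\|\mathcal Au\|^2=2\tau$ and $\mathrm E_1\mathcal L=e^{2d}$. Take $\mu=e^{-2d}/3$. By Jensen's inequality the right side of (16) is at least $\mu\tau/2$, as required.

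**Second bound.** Put $v_i=2s\lambda_i/(1-2s\lambda_i)$, and choose $s<1/(2\lambda_1)$ so that $\sum\lambda_iv_i=(1+2\epsilon)\tau$. Choose $K$ so that
$$\sum_{i>K}\lambda_iv_i\le\epsilon\tau/2,\qquad -\tfrac12\sum_{i>K}\log(1-2s\lambda_i)\le1.$$
Let $u_i\sim N(0,v_i)$ independently for $i\le K$, and $u_i=0$ for $i>K$. The event
$$(1+\epsilon)\tau\le\|\mathcal Au\|^2\le(1+3\epsilon)\tau\tag{17}$$
has probability at least some $p_\epsilon>0$ that depends only on $\epsilon$.

To see this, write $\|\mathcal Au\|^2$ as a weighted sum of independent $\chi^2_1$ variables, with total weight at most $2\tau$. At most $256/\epsilon^2$ weights exceed $\epsilon^2\tau/128$. With probability bounded below, all the corresponding variables are within $\epsilon/8$ of $1$. The remaining sum has variance at most $\epsilon^2\tau^2/32$. It is therefore within $\epsilon\tau/4$ of its mean with probability at least $1/2$. These two independent events together imply (17).

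Let $\Pi$ be this normal prior conditioned on (17). With $W_K=\sum_{i\le K}\lambda_iX_i^2$,
$$\mathcal L\le p_\epsilon^{-1}\exp\Big\{sW_K+\frac12\sum_{i\le K}\log(1-2s\lambda_i)\Big\}.$$
Given $u$ satisfying (17), $W_K$ has mean at most $(2+3\epsilon)\tau$ and variance at most $12\tau^2/d$. If $d\ge48/\epsilon^3$, then $W_K\le(2+4\epsilon)\tau$ with probability at least $1-\epsilon/4$. On that event
$$\mathcal L\le\mathcal L_*=p_\epsilon^{-1}e^{I+2\epsilon d+1}.$$
Take $\mu=\epsilon/(4\mathcal L_*)$. The right side of (16) is then at least
$$\mu\tau\{(1+\epsilon)(1-\epsilon/2)-1\}\ge\mu\tau\epsilon/4.$$
This is the claim, with $c_\epsilon=\epsilon^2p_\epsilon/(16e)$. ∎

### A.6 Proof of Theorem 4

For neighbor $k$ keep one term $h^{(k)}$ of the stated kind, with coefficient $\beta_k$, and set the other slopes to zero. Let $K$ be the total sample size and $\gamma=\delta-\hat G$. In $L^2(\nu)$ the hypothesis reads
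$$\mathrm E\{\|\gamma\|^2+2\langle\gamma,\hat G-G\rangle\}\le0.\tag{18}$$
In particular $\mathrm E\|\gamma\|^2\le4\mathrm E\|\hat G-G\|^2$, so $\|\gamma\|^2$ is locally integrable as a function of the data.

Almost every $y=(y_1,\dots,y_K)$ has the following properties:

- It is a Lebesgue point of $\|\gamma\|^2$.
- Its coordinates are distinct and are not atoms of $\nu$.
- For each $k$, the numbers $h^{(k)}(y_1),\dots,h^{(k)}(y_K)$ are linearly independent over the rationals.

We show that $\gamma=0$ at every such $y$.

Let $G$ spread mass $p_i>0$ uniformly over $[y_i-\epsilon,y_i+\epsilon]$. A configuration $c\in\{1,\dots,K\}^K$ records the interval that contains each observation, and so determines a cube. By (18) with zero slopes, the averages of $\|\gamma\|^2$ over these cubes stay bounded as $\epsilon\to0$. Along a subsequence they converge to numbers $a(c)$. Along a further subsequence the averages of $\gamma$ converge weakly to elements $g(c)$, with $\|g(c)\|^2\le a(c)$.

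Let $G^p=\sum p_i1_{\cdot\ge y_i}$, and let $\hat G^c$ be the empirical CDF of the points $y_{c_{0j}}$. Since the tilts are continuous, we may pass to the limit in (18). After cancelling the normalizing constants, we get for all $p$ and $\beta$
$$\sum_c\Big(\prod_{k,j}p_{c_{kj}}\Big)\exp\Big\{\sum_{k\ge1}\beta_k\sum_jh^{(k)}(y_{c_{kj}})\Big\}\big[a(c)+2\langle g(c),\hat G^c-G^p\rangle\big]\le0.$$
Only configurations with $a(c)>0$ contribute. Suppose there are some.

Let $\beta_1,\dots,\beta_m$ tend to infinity in turn, each time dividing by the largest exponential. A nonempty set $\mathcal C$ of configurations remains. By rational independence they all have the same counts in each neighboring sample, so the neighbors' factors in $\prod p_{c_{kj}}$ cancel. Thus
$$\sum_{c\in\mathcal C}\Big(\prod_jp_{c_{0j}}\Big)\big[a(c)+2\langle g(c),\hat G^c-G^p\rangle\big]\le0.$$
By continuity this holds on the closed simplex.

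Choose a minimal set $U$ among the supports of the reference samples in $\mathcal C$, and restrict $p$ to the face supported on $U$. Only configurations whose reference support is exactly $U$ remain. Integrate over this face against $\prod_{i\in U}p_i^{-1}\,dp$, or evaluate at the vertex if $|U|=1$. For each remaining $c$ the weight is proportional to a Dirichlet density, under which $G^p$ has mean $\hat G^c$. The inner products therefore vanish, and a positive combination of the numbers $a(c)>0$ is at most zero. This is a contradiction.

So every $a(c)$ is zero. For $c=(1,\dots,K)$ this says that $\gamma=0$ at $y$. ∎

## References

[1] O. P. Aggarwal, *Some minimax invariant procedures for estimating a cumulative distribution function*, Ann. Math. Statist., 26 (1955), pp. 450–463.

[2] P. J. Bickel, *Parametric robustness: small biases can be worthwhile*, Ann. Statist., 12 (1984), pp. 864–879.

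[3] G. Blanchard, J.-B. Fermanian, and H. Marienwald, *Estimation of multiple mean vectors in high dimension*, arXiv:2403.15038.

[4] M. E. Bock, *Minimax estimators of the mean of a multivariate normal distribution*, Ann. Statist., 3 (1975), pp. 209–218.

[5] L. D. Brown, *Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs*, Ann. Statist., 16 (1988), pp. 1567–1593.

[6] X. Cheng, Z. Liao, and R. Shi, *On uniform asymptotic risk of averaging GMM estimators*, Quantitative Economics, 10 (2019), pp. 931–979.

[7] M. P. Cohen and L. Kuo, *The admissibility of the empirical distribution function*, Ann. Statist., 13 (1985), pp. 262–271.

[8] K. Fokianos, *Density ratio model selection*, J. Stat. Comput. Simul., 77 (2007), pp. 805–819.

[9] K. Fokianos and I. Kaimi, *On the effect of misspecifying the density ratio model*, Ann. Inst. Statist. Math., 58 (2006), pp. 475–497.

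[10] E. J. Green and W. E. Strawderman, *A James–Stein type estimator for combining unbiased and possibly biased estimators*, J. Amer. Statist. Assoc., 86 (1991), pp. 1001–1006.

[11] B. E. Hansen, *Efficient shrinkage in parametric models*, J. Econometrics, 190 (2016), pp. 115–132.

[12] M. Hardt, B. Recht, and Y. Singer, *Train faster, generalize better: stability of stochastic gradient descent*, Proc. ICML, 2016.

[13] J. L. Hodges and E. L. Lehmann, *The use of previous experience in reaching statistical decisions*, Ann. Math. Statist., 23 (1952), pp. 396–407.

[14] M. Jafari Jozani, A. Leblanc, and É. Marchand, *On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions*, arXiv:1308.1815.

[15] W. James and C. Stein, *Estimation with quadratic loss*, Proc. Fourth Berkeley Symp., 1 (1961), pp. 361–379.

[16] J. Qin and B. Zhang, *A goodness-of-fit test for logistic regression models based on case-control data*, Biometrika, 84 (1997), pp. 609–618.

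[17] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[18] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[19] Q. Yu, *Minimax invariant estimator of a continuous distribution function*, Ann. Inst. Statist. Math., 44 (1992), pp. 729–735.

[20] Q. Yu and M.-S. Chow, *Minimaxity of the empirical distribution function in invariant estimation*, Ann. Statist., 19 (1991), pp. 935–951.

[21] A. G. Zhang and J. Chen, *Density ratio model with data-adaptive basis function*, arXiv:2103.03445.

[22] X. Zhang, S. Pyne, and B. Kedem, *Estimation of residential radon concentration in Pennsylvania counties by data fusion*, arXiv:1912.08149.
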